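# A Sharp Condition Number Threshold for AdaBreg with Exact Gradients, and Its Collapse under Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** AdaBreg trains sparse networks by applying Adam to the subgradient variable of linearized Bregman iterations. Bungert, Roith, Tenbrinck and Burger, who introduced it, left open whether their convergence theory for LinBreg extends to it. We study this for smooth, strongly convex losses on $\mathbb R^n$, fixed Adam parameters, and non-increasing step sizes that are square-summable but not summable. With exact gradients, AdaBreg converges for every closed convex regularizer that is finite at the minimizer, provided the condition number is at most
$$\kappa_n=\frac{\sqrt n+1}{\sqrt n-1}.$$
This constant is optimal for every $n\ge2$, already for the group norm with one group. Above it there are least-squares problems on which AdaBreg, started at zero with sufficiently small steps, prunes and regrows the group forever. Under bounded symmetric noise the threshold collapses. For every condition number above one we construct a two-dimensional problem on which AdaBreg almost surely stays away from the minimizer in the limit, for all initializations, all decay rates and all $\epsilon\le1$. Adam, and AdaBreg with the $\ell_1$-norm, converge on these same problems.

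**Keywords:** Bregman Iterations, Adam, Group Sparsity, Inverse Scale Space, Non-convergence

## 1 Introduction

Sparse neural networks are cheaper to store and to evaluate than dense ones. The savings are easiest to realize when whole neurons or convolution kernels vanish, which is why group norms are popular regularizers (Scardapane et al., 2017).

Bungert et al. (2022) grow such networks with linearized Bregman iterations. For their basic algorithm, *LinBreg*, they prove that a subsequence of the iterates converges in mean square on smooth, strongly convex losses. This theorem allows any condition number and essentially any convex regularizer. They also propose *AdaBreg*, in which Adam replaces the gradient step, use it with group norms, and name its analysis as an open problem.

One might expect the theorem to carry over, since with exact gradients the two algorithms have the same stationary points. We show that it carries over only to very well conditioned losses. The obstruction is that Adam normalizes single coordinates, whereas the regularizer couples them.

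Our **main contributions**, all under Assumptions 1–4 below, are as follows.

- With exact gradients, AdaBreg converges for every regularizer that is finite at the minimizer if the condition number is at most $\kappa_n$ (Theorem 4).
- For every larger condition number it can fail with the group norm, on a quadratic loss whose scale is large compared with $\epsilon$. Started at zero with small steps, it then exceeds a prescribed multiple of its initial loss infinitely often (Theorem 6).
- With exact gradients, diagonal dominance characterizes the quadratic losses that are safe for all regularizers, and the quadratic regularizers that are safe for all losses (Theorem 4 and Proposition 7).
- With bounded symmetric noise, AdaBreg converges for separable Lipschitz regularizers (Theorem 8). With one group of two parameters and $\epsilon\le1$, it can fail almost surely from every initialization, at any condition number above one (Theorem 9).

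Section 1.1 explains the mechanism, Section 1.2 reviews earlier work, and Section 1.3 fixes notation. Section 2 relates AdaBreg to a flow, and Section 3 states the results. The proofs are in the appendix.

### 1.1 The Instability in a Nutshell

Let $\mathcal L$ be the loss, $J$ the regularizer and $\delta>0$. Put
$$P(v):=\operatorname{prox}_{\delta J}(\delta v),\qquad G(v):=\nabla\mathcal L(P(v)).$$
For $\beta_1,\beta_2\in[0,1)$, Adam's bias-corrected weights are $w^{(i)}_{k,j}:=(1-\beta_i)\beta_i^{k-j}/(1-\beta_i^{k+1})$, where $0\le j\le k$. Given $v^0\in\mathbb R^n$, $\epsilon>0$ and noise $\xi^k$, AdaBreg reads
$$
\begin{gathered}
\theta^k=P(v^k),\qquad g^k=\nabla\mathcal L(\theta^k)+\xi^k,\\
m^k=\sum_{j\le k}w^{(1)}_{k,j}g^j,\qquad s^k=\Big(\sum_{j\le k}w^{(2)}_{k,j}(g^j)^2\Big)^{1/2},\\
u^k=\frac{m^k}{s^k+\epsilon},\qquad v^{k+1}=v^k-\tau_ku^k .
\end{gathered}\tag{1.1}
$$
Squares, roots and quotients are taken coordinatewise. LinBreg uses $g^k$ in place of $u^k$. The choice $J=0$, $\delta=1$ gives Adam.

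For exact gradients, small steps and small $\epsilon$, the direction $u^k$ is close to $\operatorname{sign}(g^k)$. Consider $\delta=1$, $J=100\|\cdot\|_2$, and the quadratic loss with Hessian and minimizer
$$A=\begin{pmatrix}20&4\\4&1\end{pmatrix},\qquad\theta^*=(3,-4).$$
The subgradient belonging to $\theta^*$ is $v^*=(63,-84)$. Move it by $-t(1,1)$ with $t>0$ small. To first order, $\theta$ moves by $\frac t{15}(1,-3)$, which creates the gradient $\frac t{15}(8,1)$. Its sign is $(1,1)$, so the next step enlarges the displacement. Our proofs show that this feedback can keep the iterates away from the minimizer forever.

### 1.2 Related Work

**Bregman Training.** Linearized Bregman iterations go back to Yin et al. (2008) and were analyzed for non-convex losses by Benning et al. (2021). The closest result to ours is the LinBreg theorem of Bungert et al. (2022, Section 3.2), whose two Lyapunov functions, the loss and the Bregman distance, we reuse. Lunk et al. (2026) analyze a multilevel variant of LinBreg. AdaBreg is applied by Windhager et al. (2026) and, also with group norms, by Aloradi et al. (2026), whose loss decay estimate concerns the plain gradient step. We know of no earlier convergence theorem for AdaBreg with a sparsity regularizer, and of no counterexample in which the regularizer causes the failure.

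**Non-convergence of Adam.** Adam (Kingma and Ba, 2015) can fail on convex problems with skewed noise (Reddi et al., 2018), and AdaBreg inherits this through $J=0$. Dereich et al. (2025a) prove that, on a class of quadratic problems, Adam finds the minimizer exactly when the data are symmetric. Such errors can be reduced by moving $\beta_2$ towards one; see also Zhang et al. (2022). In our examples Adam converges, and the lower bound on the error is independent of $\beta_1$ and $\beta_2$.

**Stochastic Approximation.** Section 2 adapts the Adam vector field of Dereich and Jentzen (2024) and the ODE approximation of Dereich et al. (2025b), in the framework of Benaïm (1999). That noise avoids unstable equilibria is a classical principle (Pemantle, 1990). We prove the versions we need, since our iteration has both memory and a non-smooth mirror map.

**Sign Descent and Mismatched Metrics.** Sign descent can fail on non-smooth or stochastic problems (Karimireddy et al., 2019), and it benefits from Hessians concentrated on the diagonal (Balles et al., 2020). Non-Euclidean normalized steps need not decrease the distance to a minimizer (Richtárik and Qian, 2026). It is also known that scaling in one metric and projecting in another can destroy descent (Bertsekas, 1982). The number $\kappa_n$ arises from the classical bound $(\kappa-1)/(\kappa+1)$ on the sine of the angle through which a positive definite matrix turns a vector (Gustafson, 1968). Our main work is to show that the iteration with the group norm attains this threshold.

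### 1.3 Preliminaries on Convex Analysis

We write $\|\cdot\|$ for the Euclidean norm and set $J_\delta:=J+\frac1{2\delta}\|\cdot\|^2$. Then $P=\nabla J_\delta^*$, and $\theta=P(v)$ is equivalent to $v\in\partial J_\delta(\theta)$. The map $P$ is $\delta$-Lipschitz and satisfies
$$\langle P(v)-P(v'),v-v'\rangle\ge\tfrac1\delta\|P(v)-P(v')\|^2.\tag{1.2}$$
For a single group, $J=\lambda\|\cdot\|$, one has $P(v)=\delta(1-\lambda/\|v\|)_+\,v$.

A symmetric matrix $B$ is *diagonally dominant* if $B_{ii}\ge\sum_{j\ne i}|B_{ij}|$ for all $i$.

We also use the following *secant property*. If the Jacobian of a Lipschitz map $F$ lies almost everywhere in a compact convex set of matrices, then for all $x,y$ there is a matrix $B$ in that set with $F(x)-F(y)=B(x-y)$. To see this, mollify $F$, integrate along the segment, and pass to the limit.

## 2 From AdaBreg to a Normalized Inverse Scale Space Flow

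The following assumptions hold throughout.

**Assumption 1 (Loss).** The function $\mathcal L:\mathbb R^n\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Its minimizer is $\theta^*$, we normalize $\mathcal L(\theta^*)=0$, and we put $\kappa:=L/\mu$.

**Assumption 2 (Regularizer).** The function $J:\mathbb R^n\to(-\infty,\infty]$ is proper, convex and lower semicontinuous.

**Assumption 3 (Noise).** The $\xi^k$ are i.i.d. and bounded, and each coordinate has a law symmetric about zero. *Exact gradients* means $\xi^k=0$.

**Assumption 4 (Step sizes).** The $\tau_k>0$ are non-increasing, with $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$.

Let $\tilde u^k(x)$ be the value of $u^k$ obtained when every $g^j$, $j\le k$, is replaced by $x+\xi^j$. For exact gradients it equals
$$\varphi(x):=\frac{x}{|x|+\epsilon}\qquad\text{(coordinatewise)}.$$
Set $q:=\max\{\beta_1,\sqrt{\beta_2},\frac12\}$ and $h_k:=\sum_{l<k}q^{k-l}\tau_l$. Then $h_k\to0$, $h_k\le\tau_0/(1-q)$ and $\sum\tau_kh_k<\infty$.

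**Lemma 1 (Short memory).** *Let $e^k:=u^k-\tilde u^k(G(v^k))$. There is a deterministic constant $C$, independent of $v^0$, with $\|u^k\|\le C$ and $\|e^k\|\le Ch_k$. One constant works for all step size sequences with sufficiently small $\tau_0$.*

Extend the noise to an i.i.d. sequence indexed by $\mathbb Z$, and define
$$U^k(x):=\frac{\sum_{l\ge0}(1-\beta_1)\beta_1^l(x+\xi^{k-l})}{\big(\sum_{l\ge0}(1-\beta_2)\beta_2^l(x+\xi^{k-l})^2\big)^{1/2}+\epsilon},\qquad\Phi(x):=\mathbb E\,U^0(x).$$
The component $\Phi_i$ depends only on $x_i$, and $\Phi=\varphi$ for exact gradients. Let $\Psi_t$ be the flow of
$$\dot v=-\Phi(\nabla\mathcal L(\theta)),\qquad v\in\partial J_\delta(\theta).\tag{2.1}$$
Put $t_k:=\sum_{j<k}\tau_j$. The *length* of a window of indices from $k$ to $j$ is $t_j-t_k$.

**Lemma 2 (Tracking).** *Each $\Phi_i$ is bounded and Lipschitz, has the sign of its argument, and tends to $\pm1$ at $\pm\infty$. Almost surely, for every $T>0$,*
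$$\lim_{k\to\infty}\ \max_{j:\ 0\le t_j-t_k\le T}\|v^j-\Psi_{t_j-t_k}(v^k)\|=0.$$

**Lemma 3 (Boundedness).** *If $J$ is Lipschitz, then $(v^k)$ is almost surely bounded.*

## 3 Analysis of AdaBreg

### 3.1 Convergence with Exact Gradients

**Theorem 4 (Convergence).** *Let $n\ge2$ and let the gradients be exact. Suppose that one of the following holds.*

1. *$J(\theta^*)<\infty$ and $\kappa\le\kappa_n$.*
2. *$J(\theta^*)<\infty$ and the Jacobian of $(\nabla\mathcal L)^{-1}$ is diagonally dominant almost everywhere.*
3. *$J$ is finite everywhere and the Jacobian of $P$ is diagonally dominant almost everywhere.*

*Then $\theta^k\to\theta^*$ for all $\beta_1,\beta_2,\epsilon,\delta$ and $v^0$.*

Item 3 covers $J=0$ and the $\ell_1$-norm at every condition number. Its proof also works for group norms if each group shares one second moment, a device used for layers by Ginsburg et al. (2019).

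**Proposition 5 (Groupwise moments).** *Let $J(\theta)=\sum_IJ_I(\theta_I)$, where the groups $I$ partition the coordinates and each $J_I$ is finite and convex. In (1.1), replace $s^k_i$ for $i\in I$ by $(\sum_jw^{(2)}_{k,j}\|g^j_I\|^2)^{1/2}$. With exact gradients, the modified iteration satisfies $\theta^k\to\theta^*$ for every $\kappa$.*

### 3.2 Sharpness of the Conditions

**Theorem 6 (Non-convergence above the threshold).** *Let $n\ge2$, $\kappa>\kappa_n$, $\lambda,\delta>0$, $R>1$ and $J=\lambda\|\cdot\|$. There are a positive definite matrix $A$ of condition number $\kappa$, a vector $\theta^*\ne0$ and constants $c,S_0>0$ with the following property. For all $\beta_1,\beta_2,\epsilon$ and all $S\ge S_0\epsilon$, AdaBreg with exact gradients of*
$$\mathcal L(\theta)=\tfrac S2\langle A(\theta-\theta^*),\theta-\theta^*\rangle$$
*satisfies:*

1. *For every step size sequence there is a non-empty open set of $v^0$ for which $\|\theta^k-\theta^*\|\ge c$ for all $k$.*
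2. *There is $\bar\tau>0$, depending on all the data above, such that for $v^0=0$ and $\tau_0\le\bar\tau$ we have $\|\theta^k-\theta^*\|\ge c$ for all $k$. Moreover, $\theta^k=0$ infinitely often, and $\mathcal L(\theta^k)\ge R\,\mathcal L(\theta^0)$ infinitely often.*

Thus $\kappa_n$ is the exact threshold, both for the class of all regularizers and for the single group norm. On these losses Adam converges by Theorem 4. So does LinBreg with the same $J$ and small steps, by the results of Bungert et al. (2022, Section 3).

**Remark (Practical group sizes).** Suppose a group norm has disjoint groups, one of them of size $m\ge2$. Place the example on that group and the loss $\frac S2\|\cdot\|^2$ on the others. The groups decouple, so AdaBreg can fail for every $\kappa>\kappa_m$. For $5\times5$ kernels this bound is $3/2$, and for rows of length $784$ it is $29/27$.

For the group norm the iterates stay bounded, by Lemma 3. Quadratic regularizers can drive them to infinity.

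**Proposition 7 (Divergence).** *Consider $\mathcal L(\theta)=\frac12\langle A\theta,\theta\rangle$ with $A\succ0$ and $J(\theta)=\frac12\langle Q\theta,\theta\rangle$ with $Q\succeq0$. Then $P$ is the matrix $H=(Q+I/\delta)^{-1}$. Call $(A,Q)$ divergent if, with exact gradients and for all $\beta_1,\beta_2,\epsilon$ and step sizes, $\|\theta^k\|\to\infty$ for a non-empty open set of $v^0$.*

1. *If $A^{-1}$ is not diagonally dominant, then $(A,Q)$ is divergent for some $Q$.*
2. *If $H$ is not diagonally dominant, then $(A,Q)$ is divergent for some $A$.*

Hence item 2 of Theorem 4 is exact among quadratic losses, and item 3 is exact among quadratic regularizers.

### 3.3 Stochastic Gradients

Symmetric noise is harmless when the regularizer does not couple coordinates.

**Theorem 8 (Separable regularizers).** *Let $J(\theta)=\sum_iJ_i(\theta_i)$ with convex Lipschitz functions $J_i$. Then $\theta^k\to\theta^*$ almost surely, for all $\kappa,\beta_1,\beta_2,\epsilon,\delta$ and $v^0$.*

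With a group of two parameters, any condition number above one allows failure.

**Theorem 9 (Almost sure non-convergence).** *Let $n=2$, $\kappa>1$, $\lambda,\delta>0$ and $J=\lambda\|\cdot\|$. There are a quadratic loss of condition number $\kappa$ and constants $\sigma,c>0$ such that the following holds for the noise $\xi^k=(\pm\sigma,0)$ with independent fair signs. For all $\beta_1,\beta_2\in[0,1)$, all $\epsilon\in(0,1]$, all step sizes satisfying Assumption 4 and all $v^0$,*
$$\liminf_{k\to\infty}\|\theta^k-\theta^*\|\ge c\qquad\text{almost surely}.$$

By Fatou's lemma, no subsequence converges to $\theta^*$ in mean square. For $\tau_0\le\mu/(2\delta L^2)$ the problem satisfies every hypothesis of the norm convergence theorem of Bungert et al. (2022). That theorem therefore does not extend to AdaBreg under any bound $\kappa\le\bar\kappa$ with $\bar\kappa>1$, even if $\beta_1$ and $\beta_2$ are tuned to the problem.

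## 4 Conclusion

For smooth, strongly convex losses and diminishing steps, AdaBreg with exact gradients converges for arbitrary regularizers precisely up to the condition number $\kappa_n$. Under symmetric noise no threshold above one remains. The failures come from normalizing coordinates separately inside a group, and they do not occur for the $\ell_1$-norm.

Several questions remain open. For several groups of maximal size $m\ge2$, we only locate the exact-gradient threshold in $[\kappa_n,\kappa_m]$. We have not quantified $\bar\tau$ in Theorem 6, and Proposition 5 is proved for exact gradients only. Finally, these are worst-case results, and they do not say how often the instability occurs in network training.

## Appendix

The letter $C$ denotes constants that do not depend on iteration indices.

## A Proofs from Section 2

Let two scalar input sequences have weighted means $m,m'$, weighted root mean squares $s,s'$, and quotients $u=m/(s+\epsilon)$, $u'=m'/(s'+\epsilon)$. Then
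$$u'-u=\frac{(m'-m)-u\,(s'-s)}{s'+\epsilon}.\tag{A.1}$$
By Minkowski's inequality, $|s'-s|$ is at most the root mean square of the difference of the inputs.

Next, $\sum_{j\le l}w^{(i)}_{k,j}\le\beta_i^{k-l}$. For a scalar sequence $(x^j)$, write $x^j-x^k$ as a sum of increments and apply the triangle inequality. It follows that the $w^{(1)}$-mean and the $w^{(2)}$-root mean square of $(x^j-x^k)_{j\le k}$ are both bounded in modulus by
$$\sum_{l<k}q^{k-l}|x^{l+1}-x^l|.\tag{A.2}$$

**Proof of Lemma 1.** Let $\sigma$ bound the noise. For the inputs $x+\xi^j$ we have $|m|\le s+2\sigma$, so $|\tilde u^k_i|\le1+2\sigma/\epsilon$. Apply (A.1) with $u=\tilde u_i^k$, then (A.2), and use that $G$ is $L\delta$-Lipschitz. This gives
$$\|e^k\|\le C\sum_{l<k}q^{k-l}\tau_l\|u^l\|,\qquad\text{hence}\qquad\|u^k\|\le C+Ch_k\max_{l<k}\|u^l\|.$$
Here $C$ does not depend on $v^0$ or on the step sizes. We have $Ch_k\le\frac12$ for large $k$, and for all $k$ if $\tau_0$ is small. Induction bounds $\|u^k\|$, and the bound on $e^k$ follows. ∎

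**Proof of Lemma 2.** We treat one coordinate and drop its index. As above, $U^k$ is uniformly bounded, and by (A.1) it is uniformly Lipschitz. As $x\to\pm\infty$, both $U^k(x)$ and $\tilde u^k(x)$ tend to $\pm1$, uniformly in $k$ and in the noise. Since the bias-corrected weights converge in $\ell_1$ to the stationary ones, we also get $\sup_x|\tilde u^k(x)-U^k(x)|\to0$.

For the sign of $\Phi$, split $U^0(x)$ according to the terms of its numerator. In the $l$-th term, condition on all noise variables except $\xi^{-l}$. That term is $(1-\beta_1)\beta_1^l$ times
$$\frac{y}{\sqrt{by^2+b'}+\epsilon},\qquad y=x+\xi^{-l},$$
with constants $b,b'\ge0$. This function of $y$ is odd and strictly increasing. Since $\xi^{-l}$ is symmetric, its expectation has the sign of $x$.

Now fix $x$, and let $\mathcal F_k$ be generated by $(\xi^j)_{j\le k}$. Write
$$U^k(x)-\Phi(x)=\sum_{l\ge0}d_{k,l},\qquad d_{k,l}:=\mathbb E[U^k(x)|\mathcal F_{k-l}]-\mathbb E[U^k(x)|\mathcal F_{k-l-1}].$$
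By (A.1) and independence, $|d_{k,l}|\le Cq^l$. For fixed $l$ these are martingale differences in $k$. Doob's inequality, summed over $l$, yields
$$\Big\|\sup_{j\ge k}\Big|\sum_{i=k}^j\tau_i\big(U^i(x)-\Phi(x)\big)\Big|\Big\|_{L^2}\le C\Big(\sum_{i\ge k}\tau_i^2\Big)^{1/2}.$$
So almost surely the series $\sum_i\tau_i(U^i(x)-\Phi(x))$ converges for all rational $x$. The functions $U^i-\Phi$ are uniformly Lipschitz and vanish uniformly at infinity. Hence the sums over late windows of length at most $T$ tend to zero uniformly in $x$.

Cut such a window into a bounded number of pieces of length at most $\eta$, and freeze $G(v^i)$ on each piece. This changes $\sum_i\tau_i(U^i-\Phi)(G(v^i))$ by at most $C\eta T$. Since $\eta$ is arbitrary, Lemma 1 gives
$$v^j=v^k-\sum_{k\le i<j}\tau_i\Phi(G(v^i))+o(1)$$
as $k\to\infty$, uniformly over the window. The field $\Phi\circ G$ is bounded and Lipschitz and $\tau_k\to0$, so Grönwall's inequality finishes the proof. ∎

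**Proof of Lemma 3.** The function $F(v):=\mathcal L(\delta v)^{1/2}$ is Lipschitz and coercive. Since $v-P(v)/\delta\in\partial J(P(v))$ is bounded, so is $\nabla\mathcal L(\delta v)-G(v)$. Also $\langle g,\Phi(g)\rangle\ge\frac12\|g\|-C$. Along (2.1) we obtain
$$\tfrac{d}{dt}F^2\le-\tfrac\delta2\|\nabla\mathcal L(\delta v)\|+C\le-\tfrac\delta2\sqrt{2\mu}\,F+C.$$
Thus $F$ decreases at a fixed positive rate whenever it exceeds some constant. Applying Lemma 2 on consecutive windows of length between $1$ and $2$ shows that $F(v^k)$ is bounded. ∎

## B Proofs from Section 3.1

We need two inequalities. The first is
$$\langle g,\varphi(g)\rangle>\|g\|\,\|\varphi(g)\|/\sqrt n\qquad(g\ne0,\ n\ge2).\tag{B.1}$$
To prove it, let $g_1$ have the largest modulus. Concavity of $\varphi$ on $[0,\infty)$ gives
$$\langle g,\varphi(g)\rangle\ge\frac{|\varphi(g_1)|}{|g_1|}\|g\|^2\ge|\varphi(g_1)|\,\|g\|\ge\frac{\|\varphi(g)\|\,\|g\|}{\sqrt n}.$$
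Equality in the second step requires a single non-zero entry. Equality in the third requires all entries to have equal modulus. These cannot both hold.

The second inequality is
$$\langle g,B\varphi(g)\rangle\ge\epsilon\,\langle\varphi(g),B\varphi(g)\rangle\qquad\text{for diagonally dominant }B.\tag{B.2}$$
With $\varsigma_{ij}:=\operatorname{sign}B_{ij}$ we have the identity
$$\langle g,Bp\rangle=\sum_i\Big(B_{ii}-\sum_{j\ne i}|B_{ij}|\Big)g_ip_i+\sum_{i<j}|B_{ij}|(g_i+\varsigma_{ij}g_j)(p_i+\varsigma_{ij}p_j).$$
The scalar function $\varphi$ is odd, increasing and $1/\epsilon$-Lipschitz. Hence $(x\pm y)(\varphi(x)\pm\varphi(y))\ge\epsilon(\varphi(x)\pm\varphi(y))^2$, and (B.2) follows term by term.

**Proof of Theorem 4.** By Lemma 1, $u^k=\varphi(g^k)+e^k$ with $\sum\tau_k\|e^k\|<\infty$.

**Items 1 and 2.** Put $\psi(\theta):=\langle\varphi(g),\theta-\theta^*\rangle$, where $g=\nabla\mathcal L(\theta)$. We first show that $\psi(\theta)>0$ for $\theta\ne\theta^*$. By the secant property, $\theta-\theta^*=Bg$ for a symmetric $B$ with spectrum in $[1/L,1/\mu]$.

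In item 1, let $b$ be the midpoint of this interval. Then $\|B-bI\|\le b\frac{\kappa-1}{\kappa+1}\le b/\sqrt n$, and (B.1) gives $\psi>0$. In item 2, $B$ can be taken diagonally dominant, and (B.2) gives $\psi\ge\epsilon\|\varphi(g)\|^2/L>0$.

Consider the Bregman distance
$$V(v):=J_\delta(\theta^*)+J_\delta^*(v)-\langle v,\theta^*\rangle\ge\tfrac1{2\delta}\|P(v)-\theta^*\|^2.$$
Its gradient $P(v)-\theta^*$ is $\delta$-Lipschitz, so
$$V(v^{k+1})\le V(v^k)-\tau_k\psi(\theta^k)+C\big(\tau_k\|e^k\|+\tau_k^2\big)\big(1+V(v^k)\big).$$
The error coefficients are summable. Hence $V(v^k)$ and $\theta^k$ are bounded, and $\sum\tau_k\psi(\theta^k)<\infty$.

Suppose that $\|\theta^k-\theta^*\|\ge2\eta>0$ infinitely often. Since $\|\theta^j-\theta^k\|\le C(t_j-t_k)$, each such $k$ is followed by indices of total step size at least $\eta/C$ on which $\|\theta^j-\theta^*\|\ge\eta$. On these indices $\psi$ has a positive lower bound, which contradicts summability.

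**Item 3.** Let $d^k:=P(v^k-\tau_k\varphi(g^k))-\theta^k$. By the secant property, $d^k=-\tau_kB\varphi(g^k)$ for a diagonally dominant $B$ with $0\preceq B\preceq\delta I$. Then (B.2) and $B^2\preceq\delta B$ give
$$\langle g^k,d^k\rangle\le-\frac{\epsilon}{\delta\tau_k}\|d^k\|^2.\tag{B.3}$$
We have $\|\theta^{k+1}-\theta^k-d^k\|\le\delta\tau_k\|e^k\|$ and $\|g^k\|^2\le2L\mathcal L(\theta^k)$. The descent lemma therefore yields
$$\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\frac{\epsilon}{\delta\tau_k}\|d^k\|^2+C\big(\tau_k\|e^k\|+\tau_k^2\big)\big(1+\mathcal L(\theta^k)\big).$$
So $\theta^k$ is bounded and $\sum\|d^k\|^2/\tau_k<\infty$. As $J$ is finite, the subgradients $v^k\in\partial J_\delta(\theta^k)$ are bounded too.

Fix $T$, and consider a window from $k$ to $j$ of length between $T$ and $2T$. By the Cauchy–Schwarz inequality, the variation of $\theta$ on this window tends to zero as $k\to\infty$. Therefore
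$$v^j-v^k=-(t_j-t_k)\varphi(g^k)+o(1),$$
and $\limsup_k\|\varphi(g^k)\|\le2\sup_k\|v^k\|/T$. Since $T$ is arbitrary, $g^k\to0$, and so $\theta^k\to\theta^*$. ∎

**Proof of Proposition 5.** Both (A.1) and (A.2) hold for vector inputs, with norms in place of moduli. So Lemma 1 holds with $\varphi(g)_I=g_I/(\|g_I\|+\epsilon)$. The map $P$ acts on each group separately. Applying (1.2) to one group gives
$$\langle g^k_I,d^k_I\rangle\le-\frac{\|g_I^k\|+\epsilon}{\delta\tau_k}\|d^k_I\|^2.$$
This implies (B.3), and the proof of item 3 applies. ∎

## C Proofs from Section 3.2

**The construction.** The same construction serves Theorems 6 and 9. Fix $n\ge2$, $\kappa>1$ and $J=\lambda\|\cdot\|$, and put
$$N:=\sqrt{n-1},\qquad a:=\frac{\kappa-1}{\kappa+1},\qquad b:=\sqrt{1-a^2}.$$
On the plane $E:=\{x:x_2=\dots=x_n\}$ we use the orthonormal coordinates $(x_1,Nx_2)$. Unless stated otherwise, subscripts of vectors in $E$ refer to these coordinates. The all-ones vector is then $\mathbf 1=(1,N)$.

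Let $A$ be the identity on $E^\perp$, and let it act on $E$ as
$$\bar A:=\begin{pmatrix}1+a^2&ab\\ab&b^2\end{pmatrix}.$$
The eigenvalues of $\bar A$ are $1\pm a$, so $A$ has condition number $\kappa$.

The second row of $\bar A$ is orthogonal to $(b,-a)$. Choose a unit vector $\nu\in E$ close to $(b,-a)$ with $\nu_1>0>\nu_2$ and $(\bar A\nu)_2>0$. Since $\langle\nu,\bar A\nu\rangle>0$, both entries of $\bar A\nu$ are positive. The condition $\kappa>\kappa_n$ is equivalent to $Na>b$. In that case we can and do also require $\langle\nu,\mathbf 1\rangle<0$.

Set $\theta^*:=\rho\nu$, where $\rho>0$ is small. Its only preimage under $P$ is $v^*=(\lambda+\rho/\delta)\nu$. For $\|v\|>\lambda$,
$$DP(v)=\delta\Big(1-\frac\lambda{\|v\|}\Big)I+\frac{\delta\lambda}{\|v\|^3}vv^\top,\tag{C.1}$$
which tends to $\delta\nu\nu^\top$ as $v\to\lambda\nu$.

Let $M$ be the Jacobian at $v^*$ of the planar map $\bar G(v):=\bar A(P(v)-\theta^*)$. It is a product of two positive definite matrices. As $\rho\to0$, its second row tends to $\delta(\bar A\nu)_2\,\nu^\top$. So for small $\rho$,
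$$\det M>0,\qquad M_{21}>0>M_{22},\qquad\text{and}\quad N|M_{22}|>M_{21}\ \text{ if }\kappa>\kappa_n.\tag{C.2}$$

Fix $\alpha>2|M_{12}|/\det M$. For $y\in E$ put
$$\ell(y):=(My)_2,\qquad W(y):=\max\{|y_1|,\alpha|\ell(y)|\}.$$
Then $W$ is a norm on $E$. Call one of the four linear forms $p\in\{\pm y_1,\pm\alpha\ell\}$ *active* at $v$ if $p(v-v^*)=W(v-v^*)$. We extend these forms and $W$ to $\mathbb R^n$ by projecting orthogonally onto $E$.

**Lemma 10 (A repelling box).** *There are $r,c,c_0,C_0>0$ such that $W(v^*)>r$ and*
$$W(v-v^*)\ge r/2\ \Longrightarrow\ \|P(v)-\theta^*\|\ge c\qquad(v\in\mathbb R^n),\tag{C.3}$$
*and such that the following holds. Let $X=-(\chi_1(\bar G_1),\chi_2(\bar G_2))$, where each $\chi_i$ has the sign of its argument. Let $v\in E$ satisfy $0<W:=W(v-v^*)\le r$, and let $p$ be active at $v$.*

1. *If $p=\pm y_1$, then $p(X(v))>0$.*
2. *If $p=\pm\alpha\ell$, then $|\bar G_2(v)|\ge c_0W$, $|\bar G_1(v)|\le C_0W$, and*
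$$p(X(v))\ge\alpha\big(|M_{22}|\,|\chi_2(\bar G_2(v))|-M_{21}|\chi_1(\bar G_1(v))|\big).$$

**Proof.** With $y=v-v^*$ we have $\bar G(v)=My+o(W)$ and
$$(My)_1=-\frac{\det M}{|M_{22}|}\,y_1+\frac{M_{12}}{M_{22}}\,\ell(y).$$
If $W=|y_1|$, the second term is at most half the first in modulus. For small $r$, the signs of $\bar G_1(v)$ and $y_1$ are therefore opposite, which gives item 1.

If $W=\alpha|\ell(y)|$, then for small $r$ the number $\bar G_2(v)$ has the sign of $\ell(y)$ and modulus at least $W/(2\alpha)$. Item 2 follows from $\ell(X)=|M_{22}|\chi_2(\bar G_2)-M_{21}\chi_1(\bar G_1)$ and the Lipschitz continuity of $\bar G$.

Finally, (C.3) holds for some $c>0$ because $P^{-1}(\theta)=\theta/\delta+\lambda\theta/\|\theta\|$ is single-valued and continuous near $\theta^*$. ∎

**Proof of Theorem 6.**

**Step 1: Choice of constants.** Recall that $\langle\nu,\mathbf 1\rangle<0$ and that $\bar A\nu$ has positive entries. By (C.1) we can choose $t_*>0$, independent of $\rho$, with two properties:

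- $\|\lambda\nu+t_*\mathbf 1\|<\lambda$.
- $\bar A\,DP(v)\mathbf 1$ has negative entries for all $v\in E$ with $\|v\|>\lambda$ and $\|v-\lambda\nu\|\le2t_*\sqrt n$.

Put $c_1:=\frac12\delta t_*|\langle\nu,\mathbf 1\rangle|$. Choose $\rho<c_1$ so small that (C.2) holds and
$$\|v^*-\lambda\nu\|\le t_*\sqrt n,\qquad\|v^*+t_*\mathbf 1\|<\lambda,\qquad(c_1-\rho)^2>R\kappa\rho^2.$$
Then take $r$ and $c$ from Lemma 10.

The problem is invariant under permutations of the last $n-1$ coordinates. So both (1.1) and (2.1) preserve $E$. On $E$, the field of (2.1) is
$$X=-\big(\varphi(S\bar G_1),\,N\varphi(S\bar G_2/N)\big),$$
which depends on $S$ and $\epsilon$ only through $S/\epsilon$.

Consider the annulus $r/2\le W(v-v^*)\le r$. There the bound in item 2 of Lemma 10 is at least
$$\alpha\Big(N|M_{22}|\,\varphi\Big(\frac{Sc_0r}{2N}\Big)-M_{21}\Big).$$
By (C.2), this is positive if $S/\epsilon\ge S_0$ and $S_0$ is large. We enlarge $S_0$ once more in Step 4.

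In the original coordinates, put $\operatorname{osc}(v):=\max_{i,j\ge2}|v_i-v_j|$. By compactness and continuity there are $\gamma,\eta>0$ such that, for $v\in\mathbb R^n$,
$$p\big(-\varphi(G(v))\big)\ge\gamma\quad\text{if }\operatorname{osc}(v)\le\eta,\ \ \tfrac r2\le W(v-v^*)\le r,\ \ p\text{ is active at }v.\tag{C.4}$$

**Step 2: The iterates stay outside the box.** By Lemma 1 there is an index $K$, independent of $v^0$, such that for all $k\ge K$ and all four forms $p$,
$$|p(e^k)|\le\gamma,\qquad\tau_kW(u^k)\le\tfrac r2,\qquad\tau_kS\delta\le\epsilon,\qquad\sum_{j\ge K}\tau_j\|e^j\|\le\tfrac\eta4.\tag{C.5}$$
For original coordinates $i,j\ge2$ we have
$$G_i(v)-G_j(v)=S\delta(1-\lambda/\|v\|)_+(v_i-v_j).$$
So $\varphi(G_i)-\varphi(G_j)$ equals $v_i-v_j$ times a factor in $[0,S\delta/\epsilon]$. It follows that $\operatorname{osc}(v^{k+1})\le\operatorname{osc}(v^k)+2\tau_k\|e^k\|$ for $k\ge K$. Hence $\operatorname{osc}(v^K)<\eta/2$ implies $\operatorname{osc}(v^k)\le\eta$ for all $k\ge K$.

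In that case the property $W(v^k-v^*)\ge r/2$ passes from $k$ to $k+1$ for all $k\ge K$. Indeed, if $W(v^k-v^*)>r$, this follows from the second bound in (C.5). Otherwise (C.4) and (C.5) give, for an active $p$,
$$W(v^{k+1}-v^*)\ge p(v^{k+1}-v^*)\ge W(v^k-v^*).$$

Choose $v^0\in E$ so far from $v^*$ that $W(v^k-v^*)>r$ for all $k\le K$. This is possible because the bound on $u^k$ is independent of $v^0$. For this starting point $\operatorname{osc}(v^K)=0$. The iterates up to index $K$ depend continuously on $v^0$. So all nearby starting points in $\mathbb R^n$ satisfy $W(v^k-v^*)\ge r/2$ for every $k$. With (C.3), this proves item 1.

Now let $v^0=0$. Then $\operatorname{osc}(v^k)=0$ for all $k$, and $W(v^0-v^*)>r$. For small $\tau_0$, the first two bounds in (C.5) hold from $k=0$ on. The same induction proves the first claim of item 2.

**Step 3: A periodic orbit of accumulation points.** Keep $v^0=0$. By Lemmas 2 and 3, the accumulation points of $(v^k)$ form a non-empty compact subset of $E$ that is forward invariant under (2.1). This set lies in $\{W(v-v^*)\ge r/2\}$, so it misses the only equilibrium $v^*$.

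We use the Poincaré–Bendixson theorem in the following form (Hartman, 1964, Chapter VII). For a Lipschitz planar field, a non-empty compact forward invariant set without equilibria contains a periodic orbit, and every periodic orbit encloses an equilibrium. We obtain a periodic orbit $\Gamma$ that encloses $v^*$ and consists of accumulation points of $(v^k)$.

The orbit $\Gamma$ does not enclose the origin. On the quadrant $\{v_1\le0,\ v_2\le0\}$ both entries of $\bar G$ are negative, because $\bar A$ and $\bar A\theta^*$ have positive entries. So both entries of $X$ are positive there. In backward time, an orbit through this quadrant stays in it with strictly decreasing coordinates, and hence is not periodic. Thus $\Gamma$ misses the quadrant, which connects the origin to infinity.

**Step 4: The size of the orbit.** Integrate $\bar A\,DP\,\mathbf 1$ along the line $v^*+t\mathbf 1$, using Step 1 and the fact that $DP=0$ for $\|v\|<\lambda$. For $0<|t|\le t_*$, both entries of $\bar G(v^*+t\mathbf 1)$ then have the sign of $-t$.

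Let $t_-:=\min\{t_*,r/(2W(\mathbf 1))\}$. The orbit $\Gamma$ contains no point $v^*+t\mathbf 1$ with $|t|<t_-$. As $S/\epsilon\to\infty$, the field $X$ converges uniformly to $\pm\mathbf 1$ on a fixed neighbourhood of the segment $\{v^*\pm t\mathbf 1:t_-\le t\le t_*\}$. So for large $S_0$, every orbit starting on one of these two segments passes as close as we wish to its endpoint $v^*\pm t_*\mathbf 1$.

Consider the polygonal path from $v^*$ to $v^*+t_*\mathbf 1$ to $0$. It must meet $\Gamma$, and its second leg lies in the open ball $\{\|v\|<\lambda\}$. Whichever leg it meets, $\Gamma$ enters this ball. Hence $\theta^k=0$ infinitely often.

The ray $\{v^*-t\mathbf 1:t\ge0\}$ also meets $\Gamma$. Its points with $t\ge t_*$ satisfy
$$\|P(v)\|\ge\delta(\langle v,\nu\rangle-\lambda)\ge2c_1.$$
Whether the intersection has $t\ge t_*$ or $t<t_*$, the orbit $\Gamma$ therefore contains a point with $\|P(v)\|>c_1$. Consequently, for infinitely many $k$,
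$$\frac{\mathcal L(\theta^k)}{\mathcal L(0)}\ge\frac{(c_1-\rho)^2}{\kappa\rho^2}>R.\qquad∎$$

**Proof of Proposition 7.** Suppose that $B\succ0$ violates diagonal dominance in row $i$. Choose $z\in\{\pm1\}^n$ with $z_i=1$ and $z_jB_{ij}=-|B_{ij}|$ for $j\ne i$. Let $g$ be the $i$-th unit vector plus a small positive multiple of $z$. Then $\operatorname{sign}g=z$ and $\langle z,Bg\rangle<0$.

If $\langle x,y\rangle>0$, the positive definite matrix $yy^\top/\langle x,y\rangle+I-xx^\top/\|x\|^2$ maps $x$ to $y$. We use this twice.

- For item 1, take $B=A^{-1}$, and choose $H\succ0$ mapping $-z$ to a positive multiple of $A^{-1}g$. Scale it so that $H\preceq\delta I$, and set $Q=H^{-1}-I/\delta$.
- For item 2, take $B=H$, and choose $A\succ0$ mapping $-Hz$ to $g$.

In both cases $\operatorname{sign}(-AHz)=z$. The gradients obey
$$g^{k+1}=g^k-\tau_kAH\big(\varphi(g^k)+e^k\big).$$
When $\min_iz_ig_i$ is large, $\varphi(g)$ is close to $z$. So there are $\gamma,R'>0$ and $K$, independent of $v^0$, with the following property: if $k\ge K$ and $\min_iz_ig_i^k>R'$, then every $z_ig^k_i$ increases by at least $\gamma\tau_k$ in the next step. The first $K$ steps are bounded independently of $v^0$. Hence $\|g^k\|\to\infty$ whenever $\min_iz_i(AHv^0)_i$ is large enough. ∎

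## D Proofs from Section 3.3

**Proof of Theorem 8.** Put $F:=\mathcal L\circ P$. Each component $P_i$ is a non-decreasing Lipschitz function of $v_i$ alone. Along (2.1), for almost every $t$, the derivative $\dot\theta_i$ is therefore a non-negative multiple of $-\Phi_i(G_i)$. Hence $G_i\dot\theta_i\le0$, with equality only if $\dot\theta_i=0$.

So $F$ is non-increasing along the flow. If it is constant on a forward orbit, then so is $\theta$. In that case $v$ moves with constant velocity inside the bounded set $\partial J_\delta(\theta)$, which forces $\theta=\theta^*$.

By Lemma 3, the iterates lie almost surely in a compact set $\mathcal K$. Fix $\eta>0$. By compactness there are $T,\gamma>0$ such that $F(\Psi_t(v))\le F(v)-\gamma$ for all $t\ge T$ and all $v\in\mathcal K$ with $F(v)\ge\eta$.

Apply Lemma 2 on consecutive windows of length between $T$ and $2T$. Within each window $F$ rises by at most $o(1)$. Across a late window that starts with $F\ge\eta$, it drops by at least $\gamma/2$. Hence $\limsup F(v^k)\le\eta$, and $\eta$ was arbitrary. ∎

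**Proof of Theorem 9.** Use the construction of Appendix C with $n=2$ and $S=1$, so that $G=\bar G$. Write $\xi^k=(\sigma\omega_k,0)$ with $\omega_k=\pm1$. We choose $\sigma$ large, in terms of $M$ and the constants of Lemma 10 only.

**Step 1: A dichotomy.** Here $\Phi_2=\varphi$. In the first coordinate, compare the inputs $\sigma\omega_j$ and $x+\sigma\omega_j$ by (A.1). This gives $|\Phi_1(x)|\le4|x|/\sigma$ for $|x|\le\sigma/2$. Since $\epsilon\le1$, for $\sigma\ge2C_0r$ the bound in item 2 of Lemma 10 is at least
$$\alpha W\Big(\frac{|M_{22}|c_0}{c_0r+1}-\frac{4M_{21}C_0}{\sigma}\Big).$$
This is positive for large $\sigma$.

Thus, for each $\eta\in(0,r)$, the function $W(v-v^*)$ increases along (2.1) at a rate bounded below on $\{\eta\le W\le r\}$. So there is $T$ such that $W(v-v^*)\ge\eta$ implies $W(\Psi_t(v)-v^*)\ge r$ for all $t\ge T$.

Suppose that $W(v^k-v^*)\ge\eta$ infinitely often. Start at a late such index and apply Lemma 2 on a window of length $3T$. Restart after a time between $T$ and $2T$, and repeat. This gives $\liminf W(v^k-v^*)\ge r$.

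Almost surely, therefore, either this bound holds or $v^k\to v^*$. In view of (C.3), it remains to exclude convergence.

**Step 2: Flipping one sign.** Suppose that $v^k\to v^*$ with positive probability. By Egorov's theorem, the convergence is uniform on an event $\mathcal E\subset\{\pm1\}^{\mathbb N}$ of positive probability.

Let $\pi_k$ reverse the sign $\omega_k$. This map preserves probability. Approximating $\mathcal E$ by events that depend on finitely many signs shows that $\mathbb P(\mathcal E\,\triangle\,\pi_k\mathcal E)\to0$. So for every large $k$ there are two runs $(v^j)$ and $(\hat v^j)$ in $\mathcal E$ whose noise differs only at time $k$. We show that their difference is unbounded, which is a contradiction.

Put $\Delta^j:=\hat v^j-v^j$ and $D_j:=\max_{l\le j}\|\Delta^l\|$. Then $\Delta^j=0$ for $j\le k$. Below, $o(1)$ refers to $k\to\infty$ and is uniform in $j\ge k$.

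By uniform convergence on $\mathcal E$, and since $G$ is $C^1$ near $v^*$,
$$G(\hat v^j)-G(v^j)=M\Delta^j+o(1)\|\Delta^j\|.$$
By uniform convergence and Lemma 1, the moments satisfy, for $j\ge k$,
$$s_1^j=\sigma+o(1),\qquad|m_1^j|\le\sigma+o(1),\qquad m_2^j=o(1),\qquad s_2^j=o(1).$$
This holds for both runs. It also holds for the hybrid inputs that combine the values $G(v^l)$ of the first run with the noise of the second.

**Step 3: The equation for the difference.** Let $f_j$ be the change in $u_1^j$ on passing from the first run to the hybrid inputs. The mean changes by $-2\sigma\omega_kw^{(1)}_{j,k}$, and the mean square changes by $-4\sigma\omega_kG_1(v^k)w^{(2)}_{j,k}$. By (A.1),
$$f_j=-\frac{2\sigma\omega_k}{\sigma+\epsilon}(1-\beta_1)\beta_1^{j-k}+o(1)\,q^{j-k}.$$
The leading terms have a common sign, and $\tau_j\le\tau_k$. So for large $k$, the total effect $f:=-\sum_{j\ge k}\tau_jf_j$ satisfies
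$$|f|\ge\tau_k/C,\qquad\sum_{j\ge k}\tau_j|f_j|\le2|f|,\qquad\tau_j|f_j|\le Cq^{j-k}|f|.\tag{D.1}$$

Passing from the hybrid inputs to the second run, (A.1) gives
$$|\hat u^j_1-u_1^j-f_j|\le\frac{3\|M\|}{\sigma}D_j,\qquad\hat u^j_2-u^j_2=\frac1\epsilon\sum_{l\le j}w^{(1)}_{j,l}\,\ell(\Delta^l)+o(1)D_j.$$
In particular, $\|\Delta^{j+1}-\Delta^j\|\le C\tau_jD_j+\tau_j|f_j|$. By (A.2) and (D.1), the weighted sum therefore differs from $\ell(\Delta^j)$ by at most
$$C\tau_kD_j+C(j-k)q^{j-k}|f|.$$

Let $\mathbf e_1,\mathbf e_2$ be the unit vectors, and define
$$z^j:=\Delta^j-\mathbf e_1\sum_{l\ge j}\tau_lf_l,\qquad Z_j:=\max_{k\le l\le j}\|z^l\|.$$
Then $z^k=f\mathbf e_1$. By (D.1), $\|z^j-\Delta^j\|\le Cq^{j-k}|f|$ and $D_j\le3Z_j$. Collecting the estimates, we obtain
$$
\begin{gathered}
z^{j+1}=z^j-\frac{\tau_j}\epsilon\,\ell(z^j)\,\mathbf e_2+\tau_j\zeta^j,\\
\|\zeta^j\|\le\Big(\frac{9\|M\|}\sigma+o(1)+C(j-k+1)q^{j-k}\Big)Z_j.
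\end{gathered}\tag{D.2}
$$

**Step 4: The difference grows.** Choose an integer $i_0$, independent of $k$, such that for large $k$ and all $j\ge k+i_0$ the bracket in (D.2) is at most $10\|M\|/\sigma$. Since $\tau_k\to0$, we have $z^j=f(\mathbf e_1+o(1))$ for $k\le j\le k+i_0$.

The cone $\mathcal C:=\{z:M_{21}|z_1|\le2|\ell(z)|\}$ contains $\pm\mathbf e_1$ in its interior. On this cone, $\|z\|\le C_M|\ell(z)|$ for a constant $C_M$ that depends only on $M$. Thus, for large $k$, at $j=k+i_0$ we have
$$z^j\in\mathcal C,\qquad0<Z_j\le2C_M|\ell(z^j)|.\tag{D.3}$$

Require $\sigma\ge40\,C_M\|M\|^2/|M_{22}|$. Whenever (D.3) holds and $j\ge k+i_0$, we then have $\|M\|\,\|\zeta^j\|\le\frac12|M_{22}|\,|\ell(z^j)|$. Applying $\ell$ to (D.2) gives
$$\ell(z^{j+1})=\Big(1+\frac{\tau_j|M_{22}|}\epsilon\Big)\ell(z^j)+\tau_j\ell(\zeta^j).$$
Since $\epsilon\le1$, it follows that
$$|\ell(z^{j+1})|-|\ell(z^j)|\ge\tfrac12\tau_j|M_{22}|\,|\ell(z^j)|\ge M_{21}|z_1^{j+1}-z_1^j|.$$
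So (D.3) holds at $j+1$, and by induction at all later indices. Because $\sum\tau_j=\infty$, the first inequality yields $|\ell(z^j)|\to\infty$. But both runs converge to $v^*$, so $z^j\to0$. This contradiction shows that $\mathbb P(v^k\to v^*)=0$. ∎
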